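\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal type II error for Ornstein-Uhlenbeck driven processes]
{On the optimal type II error of serial correlation tests for Ornstein-Uhlenbeck driven processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test whether the noise of a continuously observed Ornstein-Uhlenbeck process is Brownian or is itself an Ornstein-Uhlenbeck process. Among tests of asymptotic level $\alpha$, uniformly over negative drifts bounded away from zero, the smallest type II error at a fixed alternative is $\exp(-(c+o(1))T^{4/3})$, where $c$ is explicit and depends on $\alpha$. The Durbin-Watson test only achieves $\exp(-(\kappa+o(1))T)$. The optimal exponent is also found for subexponentially small levels and for cascades of any fixed depth.
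\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}

Bercu, Pro\"ia and Savy \cite{BPS} introduced the model
\begin{equation}
\label{MOD}
\left\{
\begin{array}{ccl}
\dd X_t &=& \theta X_t \dd t + \dd V_t \vspace{1ex}\\
\dd V_t &=& \rho V_t \dd t + \dd W_t
\end{array}
\right.
\end{equation}
in which $\theta<0$, $\rho\leq 0$, $X_0=V_0=0$, the process $W$ is a standard Brownian motion, and $X$ alone is observed on $[0,T]$. To decide between $\cH_0:\rho=0$ and $\cH_1:\rho<0$, they built a continuous-time Durbin-Watson test and proved its consistency. We ask how small the type II error of a test can be, and how far their procedure is from that limit.

\vspace{1ex}

The closest work on error probabilities is that of Gapeev and K\"uchler \cite{GK}, who obtained their rates of decrease for likelihood ratio tests between specified models of Ornstein-Uhlenbeck type. Tests on the drift with exponentially small type II error appear in \cite{JLZ}, and large deviations for its estimator in \cite{BR}, \cite{FP}. Moderate deviations for the discrete-time Durbin-Watson statistic are proved in \cite{BDP}, \cite{JYY}. The primitive of $X$ is a second-order continuous-time autoregression \cite{LL}, for which $\cH_0$ is a unit root hypothesis. It has long been understood that nuisance parameters can make a unit root process resemble a stationary one \cite{Blough}, \cite{Faust}, and local power in one such regime is studied in \cite{WK}. We are not aware of an earlier determination of the optimal type II error in \eqref{MOD} when $\theta$ is unknown.

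\vspace{1ex}

The answer has an unusual form. Let $q_\alpha$ be the $\alpha$-quantile of $\int_0^1 W_t^2\dd t$. Consider the tests which have asymptotic level $\alpha$ uniformly over $\theta\leq-\delta$, for some $\delta>0$. The Durbin-Watson test is one of them. We prove that, at a fixed alternative $(\theta,\rho)$, the best type II error in this class is
\begin{equation}
\label{INTRO}
\exp\Bigl(-\frac38\bigl(4\theta^2\rho^2q_\alpha\bigr)^{1/3}\,T^{4/3}\,(1+o(1))\Bigr),
\end{equation}
and that one explicit test attains it at every alternative. In contrast with Stein's lemma, the speed is a fractional power of $T$ and the constant depends on the level. The exponent $4/3$ arises from a balance of two costs. In order to imitate a null process with large negative drift $-g$, the alternative pays $gT/4$ to reduce the energy of $X$, and $\theta^2\rho^2q_\alpha T^2/(2g^2)$ to increase the energy of its primitive. The sum is smallest when $g$ has order $T^{1/3}$. The type II error of the Durbin-Watson test is only exponentially small, and we compute its exact exponent.

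\vspace{1ex}

Section \ref{SC-TEST} describes the testing problem for cascades of any depth and defines our statistic. Section \ref{SC-MR} contains the lower bound and the proof that it is attained. The Gaussian estimates that these proofs require are gathered in Section \ref{SC-TOOLS}. Section \ref{SC-DW} deals with the Durbin-Watson test.

\section{THE TESTING PROBLEM AND THE STATISTIC}
\label{SC-TEST}

Fix $n\geq1$, $\theta=(\theta_1,\ldots,\theta_n)\in(-\infty,0)^n$ and $\rho\leq0$. We observe the first component $X=X^{(1)}$ of the cascade
\[
\dd X^{(j)}_t=\theta_jX^{(j)}_t\dd t+\dd X^{(j+1)}_t,\qquad X_0^{(j)}=0,\qquad 1\leq j\leq n,
\]
where $X^{(n+1)}=V$ is as in \eqref{MOD}. The model of \cite{BPS} is the case $n=1$. We write $\dP_{\theta,\rho}$ for the law of $X$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$. Let $\cI$ denote integration from zero, and set
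\[
Y_j=\cI^{j-1}X,\qquad Y=Y_{n+1},\qquad
P(z)=(z-\rho)\prod_{j=1}^n(z-\theta_j)=z^{n+1}+\sum_{j=1}^{n+1}p_jz^{n+1-j}.
\]
Since $(1-\rho\cI)\prod_j(1-\theta_j\cI)X=W$, we have
\begin{equation}
\label{CAR}
\dd X_t=-\sum_{j=1}^{n+1}p_jY_j(t)\dd t+\dd W_t.
\end{equation}
In particular, all these laws are equivalent on $C[0,T]$, with densities given by Girsanov's formula \cite[Chapter 7]{LS}. If $f$ is a real rational function vanishing at infinity, with inverse Laplace transform $\check f$, let $W[f]$ be the process $\int_0^t\check f(t-s)\dd W_s$. Then
\begin{equation}
\label{TRANSFER}
Y_j=W\bigl[z^{n+1-j}/P(z)\bigr],\qquad 1\leq j\leq n+1.
\end{equation}

The level $\alpha_T\in(0,1)$ may depend on $T$. With $\ell_T=-\log\alpha_T$, we assume that
\begin{equation}
\label{COND}
\limsup_{T\to\infty}\alpha_T<1\qquad\text{and}\qquad \ell_T=o(T).
\end{equation}
A test $\varphi_T$ is a measurable function of the observed path with values in $[0,1]$, which gives the probability of rejecting $\cH_0$. For $\delta>0$, we say that $(\varphi_T)$ \emph{has level $(\alpha_T)$ on} $\Theta_\delta=(-\infty,-\delta]^n$ if
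\begin{equation}
\label{LEVEL}
\sup_{\theta\in\Theta_\delta}\dE_{\theta,0}[\varphi_T]\leq(1+o(1))\,\alpha_T.
\end{equation}

Let $F$ be the distribution function of $\int_0^1W_t^2\dd t$. It is continuous and strictly increasing on $(0,\infty)$, and the classical small ball estimate \cite{LiShao} states that $8q\log F(q)\to-1$ as $q\to0$. Put
\[
q_T=F^{-1}(\alpha_T)\qquad\text{and}\qquad\tau_T=Tq_T.
\]
These properties and \eqref{COND} imply that, for every $\eta>0$,
\begin{equation}
\label{SMALLBALL}
\tau_T\asymp\frac{T}{\ell_T}\longrightarrow\infty
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{F((1+\eta)q_T)}{\alpha_T}>1.
\end{equation}

Our statistic involves the quantities
\[
w_n=\frac1{4^n}\binom{2n}{n},\qquad k_n=\frac{n(1-w_n)}2,\qquad
U_T(g)=\sum_{j=1}^n\binom nj g^{2j}\|Y_j\|^2 .
\]
Almost surely, $U_T(g)/g$ increases from $0$ to $\infty$ on $(0,\infty)$. Hence there is a unique $\wh g_T>0$ such that $U_T(\wh g_T)=nw_n\wh g_TT$. We define
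\begin{equation}
\label{TEST}
\wh M_T=\frac{\wh g_T^{\,2n}\|Y\|^2}{T^2}
\qquad\text{and}\qquad
\psi_T=\mathbf 1_{\{\wh M_T\leq c_T\}},
\end{equation}
where $c_T=(1-\eps_T)^{4n+2}q_T$ and $\eps_T=\tau_T^{-1/4}$. When $n=1$, with $\Sigma_t=\int_0^tX_s\dd s$, the statistic is simply
\[
\wh M_T=\frac{\int_0^T\Sigma_t^2\dd t}{4\bigl(\int_0^TX_t^2\dd t\bigr)^2}.
\]
This is a continuous-time analogue of the modified Sargan-Bhargava statistic \cite{PN}, \cite{SB}.

\section{MAIN RESULTS}
\label{SC-MR}

For an alternative $(\theta,\rho)$ with $\rho<0$, let $b=P(0)=|\rho\,\theta_1\cdots\theta_n|$ and
\begin{equation}
\label{DEFE}
E_T=\frac{2n+1}{2}\Bigl(\frac{1-w_n}{2}\Bigr)^{\frac{2n}{2n+1}}\bigl(b^2q_T\bigr)^{\frac1{2n+1}}\;T^{\frac{2n+2}{2n+1}}.
\end{equation}
The proofs use the scale $\gamma=\gamma_T=(nb^2\tau_T/k_n)^{1/(2n+1)}$. It tends to infinity and satisfies
\begin{equation}
\label{BALANCE}
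\frac{b^2q_TT^2}{2\gamma^{2n}}=\frac{k_n\gamma T}{2n}
\qquad\text{and}\qquad
E_T=\Bigl(1+\frac1{2n}\Bigr)k_n\gamma T.
\end{equation}
In particular $T=o(E_T)$. We begin with the lower bound.

\begin{thm}
\label{T-LOW}
Assume \eqref{COND}, and let $(\varphi_T)$ have level $(\alpha_T)$ on $\Theta_\delta$ for some $\delta>0$. Then, for every fixed $\theta\in(-\infty,0)^n$ and $\rho<0$,
\[
\liminf_{T\to\infty}\frac1{E_T}\log\dE_{\theta,\rho}[1-\varphi_T]\geq-1.
\]
\end{thm}

\begin{proof}
Let $\dP_0$ be the null law whose $n$ drifts are all equal to $-\gamma$. We take $T$ so large that $\gamma\geq\max(1,\delta)$. The coefficients $p_j$ and $b=p_{n+1}$ are those of the alternative. Set
\[
H=\sum_{j=1}^n\binom nj\gamma^jY_j,\qquad G=\sum_{j=1}^np_jY_j,\qquad\Delta=H-G-bY.
\]
By \eqref{CAR}, under $\dP_0$ we have $\dd X_t=-H_t\dd t+\dd W_t$ and
\begin{equation}
\label{LR}
\log\frac{\dd\dP_{\theta,\rho}}{\dd\dP_0}=\int_0^T\Delta_t\dd W_t-\frac12\|\Delta\|^2.
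\end{equation}
Fix $\eta>0$, and let $\Omega_T$ be the event on which
\begin{align}
\|W\|^2&\leq(1+\eta)q_TT^2,\label{EV1}\\
\|H\|&\leq\sqrt{2k_n\gamma T}+\sqrt T,\label{EV2}\\
\gamma^j\max\bigl(\|Y_j\|,|Y_j(T)|\bigr)&\leq\sqrt{\gamma T}\qquad(1\leq j\leq n),\label{EV3}\\
\int_0^T\Delta_t\dd W_t&\geq-\frac\eta2\|\Delta\|^2-\frac T\eta.\label{EV4}
\end{align}

We first estimate $\dP_0(\Omega_T)$. By scaling, \eqref{EV1} has probability $F((1+\eta)q_T)$. Next, $H=W[1-z^n/(z+\gamma)^n]$, so Lemmas \ref{L-CONC} and \ref{L-INT} below show that \eqref{EV2} fails with probability at most $e^{-T/8}$. For $1\leq j\leq n$, we have $\gamma^jY_j=W[f]$ with
\[
f(z)=\frac{\gamma^jz^{n-j}}{(z+\gamma)^n},\qquad |f(i\omega)|^2\leq\frac{\gamma^2}{\omega^2+\gamma^2}.
\]
Lemma \ref{L-CONC} applies with $m=1$ and $v=\gamma/2$, and \eqref{EV3} fails with probability $O(e^{-T})$. Finally, Markov's inequality for the exponential supermartingale associated with $-\eta\int\Delta\dd W$ shows that \eqref{EV4} fails with probability at most $e^{-T}$. As $e^{-T/8}=o(\alpha_T)$, \eqref{LEVEL} and \eqref{SMALLBALL} provide $c>0$ such that, for large $T$,
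\begin{equation}
\label{MASS}
\dE_0\bigl[(1-\varphi_T)\mathbf 1_{\Omega_T}\bigr]\geq\dP_0(\Omega_T)-\dE_0[\varphi_T]\geq c\,\alpha_T.
\end{equation}

We now bound \eqref{LR} on $\Omega_T$, with deterministic error terms. By \eqref{TRANSFER}, $\gamma^nY$ is the convolution of $W$ with a Gamma probability density. Young's inequality gives $\gamma^n\|Y\|\leq\|W\|$, and therefore, by \eqref{BALANCE} and \eqref{EV1},
\begin{equation}
\label{BY}
b^2\|Y\|^2\leq(1+\eta)\frac{k_n\gamma T}{n}.
\end{equation}
Since $Y'=Y_n$, we have $\langle Y_n,Y\rangle=Y(T)^2/2$. For $j<n$, integration by parts and \eqref{EV3} give
\[
\gamma^j\langle Y_j,Y\rangle=\gamma^jY_{j+1}(T)Y(T)-\gamma^j\langle Y_{j+1},Y_n\rangle\geq-\sqrt T\,|Y(T)|-T.
\]
Consequently,
\begin{equation}
\label{CROSS}
\langle H,Y\rangle\geq\frac12Y(T)^2-2^n\bigl(\sqrt T\,|Y(T)|+T\bigr)\geq-4^nT.
\end{equation}
Combining \eqref{EV2}, \eqref{BY} and \eqref{CROSS}, we find that $\|H-bY\|^2\leq2(1+\eta+o(1))E_T$. The same bound holds for $\|\Delta\|^2$, because $\|G\|=O(\sqrt T)$ by \eqref{EV3}. In view of \eqref{EV4}, the quantity \eqref{LR} is thus at least $-((1+\eta)^2+o(1))E_T$ on $\Omega_T$. With \eqref{MASS}, this yields
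\[
\dE_{\theta,\rho}[1-\varphi_T]\geq c\,\alpha_T\exp\bigl(-((1+\eta)^2+o(1))E_T\bigr).
\]
It remains to use $\ell_T=o(E_T)$ and to let $\eta$ tend to zero.
\end{proof}

The test \eqref{TEST}, which depends neither on $\delta$ nor on the alternative, attains this bound.

\begin{thm}
\label{T-UP}
Assume \eqref{COND}. Then $(\psi_T)$ has level $(\alpha_T)$ on $\Theta_\delta$ for every $\delta>0$. Moreover, for every fixed $\theta\in(-\infty,0)^n$ and $\rho<0$,
\[
\lim_{T\to\infty}\frac1{E_T}\log\dE_{\theta,\rho}[1-\psi_T]=-1.
\]
\end{thm}

\begin{proof}
We start with the level. Let $\rho=0$ and $\lambda_j=-\theta_j\geq\delta$. Write $g=(\lambda_1\cdots\lambda_n)^{1/n}$ and $\eps=\eps_T$, with $T$ so large that $\eps<1$. By \eqref{TRANSFER}, $U_T(g)=\|W[f]\|^2$ for a vector-valued $f$ such that
\[
|f(i\omega)|^2=\frac{(\omega^2+g^2)^n-\omega^{2n}}{\prod_j(\omega^2+\lambda_j^2)}\leq1-\Bigl(\frac{\omega^2}{\omega^2+g^2}\Bigr)^n.
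\]
The inequality comes from the convexity of $t\mapsto\log(\omega^2+e^{2t})$. By Lemmas \ref{L-CONC} and \ref{L-INT},
\begin{equation}
\label{GOOD1}
U_T(g)\leq(1+\eps)^2nw_ngT
\end{equation}
outside an event of probability at most $\exp(-nw_n\delta\eps^2T/2)$. This is $o(\alpha_T)$, since $\eps^2T\asymp\ell_T\sqrt{\tau_T}$ and $\ell_T$ is bounded away from zero. As $U_T(xg)\leq x^2U_T(g)$ for $0<x\leq1$, \eqref{GOOD1} implies that
\[
\wh g_T\geq(1+\eps)^{-2}g\geq(1-\eps)^2g.
\]
Furthermore, $W-g^nY=W[f_0]$ where
\[
f_0(z)=\frac1z\Bigl(1-\prod_{j=1}^n\frac{\lambda_j}{z+\lambda_j}\Bigr)=\sum_{j=1}^n\frac1{z+\lambda_j}\prod_{l<j}\frac{\lambda_l}{z+\lambda_l}.
\]
Since $|f_0(i\omega)|^2\leq n^2/(\omega^2+\delta^2)$, Lemma \ref{L-CONC} shows that, for large $T$,
\begin{equation}
\label{GOOD2}
\|W-g^nY\|\leq\tau_T^{1/4}\sqrt T=\eps\sqrt{q_T}\,T
\end{equation}
outside an event of probability at most $e^{-T}$. Both estimates are uniform on $\Theta_\delta$. If \eqref{GOOD1} and \eqref{GOOD2} hold and $\|W\|>\sqrt{q_T}\,T$, then
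\[
\wh g_T^{\,n}\|Y\|>(1-\eps)^{2n+1}\sqrt{q_T}\,T,
\]
which means that $\psi_T=0$. As $\|W\|\leq\sqrt{q_T}\,T$ has probability $\alpha_T$, we obtain \eqref{LEVEL}.

We now work under $\dP=\dP_{\theta,\rho}$ with $\rho<0$. For fixed $x,y>0$, consider the events
\[
A_x=\{\wh g_T\geq x\gamma\}=\{U_T(x\gamma)\leq nw_nx\gamma T\},\qquad
B_y=\{(y\gamma)^{2n}\|Y\|^2>c_TT^2\}.
\]
Lemma \ref{L-LAP} gives
\begin{equation}
\label{PA}
\log\dP(A_x)\leq-(x+o(1))k_n\gamma T.
\end{equation}
The roots of $P$ are real, so $|P(i\omega)|\geq b$ and Lemma \ref{L-CONC} applies to $Y=W[1/P]$ with $m=1/b$ and a fixed $v$. Since $c_T\sim q_T$ and $\gamma\to\infty$, it follows from \eqref{BALANCE} that
\begin{equation}
\label{PB}
\log\dP(B_y)\leq-\Bigl(\frac{y^{-2n}}{2n}+o(1)\Bigr)k_n\gamma T.
\end{equation}
Royen's Gaussian correlation inequality \cite{LM}, \cite{Royen} states that $\mu(C\cap D)\geq\mu(C)\mu(D)$ for a centered Gaussian measure $\mu$ on a separable Banach space and closed symmetric convex sets $C,D$. Applied to $A_x$ and the complement of $B_y$, it gives
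\begin{equation}
\label{GCI}
\dP(A_x\cap B_y)\leq\dP(A_x)\dP(B_y).
\end{equation}

Fix $\eta>0$, put $x_l=(1+\eta)^l/2$ and choose $N$ such that $x_N\geq2$. According to the position of $\wh g_T/\gamma$,
\[
\{\psi_T=0\}\subset B_{1/2}\cup A_2\cup\bigcup_{l=1}^N\bigl(A_{x_{l-1}}\cap B_{x_l}\bigr).
\]
By \eqref{PA} and \eqref{PB}, the first two events have probability at most $\exp(-(1+o(1))E_T)$, because $4^n/(2n)$ and $2$ are both at least $1+1/(2n)$. For the others, we use \eqref{GCI} and
\[
x_{l-1}+\frac{x_l^{-2n}}{2n}\geq\frac1{1+\eta}\min_{x>0}\Bigl(x+\frac{x^{-2n}}{2n}\Bigr)=\frac1{1+\eta}\Bigl(1+\frac1{2n}\Bigr).
\]
Hence $\limsup E_T^{-1}\log\dP(\psi_T=0)\leq-1/(1+\eta)$. We let $\eta$ tend to zero, and Theorem \ref{T-LOW} supplies the reverse inequality.
\end{proof}

For $n=1$, we have $w_1=1/2$ and $b=\theta\rho$. Since $q_T\sim1/(8\ell_T)$ when $\alpha_T\to0$, the two theorems take the following form.

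\begin{cor}
\label{C-MAIN}
In the model \eqref{MOD}, let $\beta_T$ be the type II error of $\psi_T$ at a fixed alternative $\theta,\rho<0$. If $\alpha_T=\alpha\in(0,1)$, then $\beta_T$ is given by \eqref{INTRO}. If $\alpha_T\to0$ and $\log\alpha_T=o(T)$, then
\[
\Bigl(\log\frac1{\alpha_T}\Bigr)\Bigl(\log\frac1{\beta_T}\Bigr)^{3}\sim\frac{27}{1024}\,\theta^2\rho^2\,T^4.
\]
In both cases, no family of tests satisfying \eqref{LEVEL} achieves a larger constant.
\end{cor}

\begin{rem}
At a fixed level $\alpha$, one may replace $c_T$ by $q_\alpha$. The same proof then bounds the level by $F((1-\eps_T)^{-4n-2}q_\alpha)+o(1)=\alpha+o(1)$, and the estimate of the type II error only requires $c_T\sim q_T$.
\end{rem}

\begin{rem}
The fractional speed is due to the absence of an upper bound on the $|\theta_j|$. If a fixed level $\alpha$ is only required on $[-M,-\delta]^n$, where $M\geq\delta$ is known, then $E_T$ is replaced by $b^2q_\alpha T^2/(2M^{2n})$. For the lower bound, take $\gamma=M$ in \eqref{LR}, keep \eqref{EV1} and \eqref{EV4}, and note that $M^n\|Y\|\leq\|W\|$ while $\|H\|+\|G\|=O(\sqrt T)$ in probability. For the upper bound, reject when $M^{2n}\|Y\|^2\leq q_\alpha T^2$, and use \eqref{GOOD2} and Lemma \ref{L-CONC}.
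\end{rem}

\section{SOME TECHNICAL TOOLS}
\label{SC-TOOLS}

The first lemma is a standard form of Gaussian concentration.

\begin{lem}
\label{L-CONC}
Let $f$ be a vector of real rational functions vanishing at infinity, whose poles have negative real parts. Suppose that
\[
\sup_{\omega\in\dR}|f(i\omega)|\leq m\qquad\text{and}\qquad\frac1{2\pi}\int_\dR|f(i\omega)|^2\dd\omega\leq v.
\]
Then, for all $r>0$,
\[
\dP\bigl(\|W[f]\|>\sqrt{vT}+r\bigr)\leq e^{-r^2/(2m^2)}.
\]
If $f$ is scalar, we also have $\dP(|W[f]_T|>r)\leq2e^{-r^2/(2v)}$.
\end{lem}

\begin{proof}
By Plancherel's identity, $\dE|W[f]_t|^2\leq v$ for all $t$. This gives the second bound, as well as $\dE\|W[f]\|\leq\sqrt{vT}$. The same identity shows that convolution by $\check f$ has norm at most $m$ on $L^2[0,T]$. The first bound is therefore the concentration inequality for an $m$-Lipschitz function of Gaussian white noise.
\end{proof}

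The constants $w_n$ and $k_n$ come from two integrals.

\begin{lem}
\label{L-INT}
Let $g>0$ and $f(z)=1-z^n/(z+g)^n$. Then $|f(i\omega)|\leq2$ and
\[
\frac1{2\pi}\int_\dR\Bigl(1-\Bigl(\frac{\omega^2}{\omega^2+g^2}\Bigr)^n\Bigr)\dd\omega=nw_ng,
\qquad
\frac1{2\pi}\int_\dR|f(i\omega)|^2\dd\omega=2k_ng.
\]
\end{lem}

\begin{proof}
The bound on $f$ is immediate. After an integration by parts and the substitution $\omega=g\tan t$, the first expression becomes
\[
\frac{ng}{\pi}\int_{-\pi/2}^{\pi/2}\sin^{2n}t\dd t=nw_ng.
\]
Fourier inversion at zero for $t\mapsto\check f(|t|)$ gives
\[
\frac1{2\pi}\int_\dR2\,\mathrm{Re}f(i\omega)\dd\omega=\check f(0)=\lim_{z\to\infty}zf(z)=ng.
\]
As $|f|^2=2\,\mathrm{Re}f-(1-|1-f|^2)$, the second expression equals $ng-nw_ng=2k_ng$.
\end{proof}

The next estimate measures the cost, under the alternative, of making $\wh g_T$ large.

\begin{lem}
\label{L-LAP}
Fix $\theta\in(-\infty,0)^n$ and $\rho<0$. As $g$ and $T$ both tend to infinity,
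\[
\log\dP_{\theta,\rho}\bigl(U_T(g)\leq nw_ngT\bigr)\leq-(k_n+o(1))\,gT.
\]
\end{lem}

\begin{proof}
We have $U_T(g)=\|W[f]\|^2$, where $f_j(z)=\binom nj^{1/2}g^jz^{n+1-j}/P(z)$ for $1\leq j\leq n$. Put
\[
\phi(\omega)=|f(i\omega)|^2=\frac{\omega^{2n+2}}{|P(i\omega)|^2}\Bigl(\Bigl(1+\frac{g^2}{\omega^2}\Bigr)^n-1\Bigr),
\]
and note that $\sup\phi=O(g^{2n})$. Let $K$ and $\overline K$ denote convolution by $\check f$, acting from $L^2[0,T]$ into $L^2([0,T];\dR^n)$ and $L^2([0,\infty);\dR^n)$ respectively. Both are Hilbert-Schmidt operators, and
\begin{equation}
\label{DET}
\dE_{\theta,\rho}\bigl[e^{-U_T(g)/2}\bigr]=\det(\Id+K^*K)^{-1/2}.
\end{equation}

Set $Q=\overline K^*\overline K$. On $(T,\infty)$, the components of $\overline Ku$ are fixed multiples of the derivatives of a single solution of $P(\mathrm d/\mathrm dt)y=0$. Hence $Q-K^*K$ is nonnegative with rank at most $n+1$. The norm of $Q$ is at most $\sup\phi$, so the interlacing of eigenvalues gives
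\begin{equation}
\label{RANK}
\log\det(\Id+K^*K)\geq\log\det(\Id+Q)-(n+1)\log(1+\sup\phi).
\end{equation}

We bound the last determinant by Berezin's convexity argument. Let $(u_l)$ be an orthonormal eigenbasis of $Q$, with Fourier transforms $\wh u_l$. Each $|\wh u_l|^2/(2\pi)$ is a probability density, under which the mean of $\phi$ is the corresponding eigenvalue. Moreover, $\sum_l|\wh u_l(\omega)|^2=T$ by Parseval's identity. Jensen's inequality thus yields
\begin{equation}
\label{JENSEN}
\log\det(\Id+Q)\geq\frac T{2\pi}\int_\dR\log(1+\phi(\omega))\dd\omega.
\end{equation}
For $\omega\neq0$, $1+\phi(g\omega)$ tends to $(1+\omega^{-2})^n$, and $\int_\dR\log(1+\omega^{-2})\dd\omega=2\pi$. By Fatou's lemma, the right-hand side of \eqref{JENSEN} is at least $(n+o(1))gT$. In view of \eqref{RANK}, the expectation \eqref{DET} is at most $\exp(-(n/2+o(1))gT)$. Markov's inequality concludes the proof, since $n/2-nw_n/2=k_n$.
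\end{proof}

The last lemma concerns the model \eqref{MOD}. It adds the coordinate $\Sigma_T$ to Theorem 2.1 of Bercu and Richou \cite{BR}, and we follow their method. Put $a=-(\theta+\rho)$, $b=\theta\rho$, $S_T=\|X\|^2$ and, for $r\geq0$ and $s>0$,
\begin{equation}
\label{DEFJ}
J(r,s)=ar+\frac{(1+r-2as)^2}{8s}.
\end{equation}

\begin{lem}
\label{L-LDP}
If $n=1$ and $\theta,\rho<0$, then $\Xi_T=(X_T/\sqrt T,\Sigma_T/\sqrt T,S_T/T)$ satisfies a large deviation principle with speed $T$. Its good rate function is $I(x,y,s)=J(x^2+by^2,s)$ for $s>0$, and is infinite for $s\leq0$.
\end{lem}

\begin{proof}
For $u>0$, let $\mathbb Q_u$ be the law of the solution of $\dd X_t=-(uX_t+b\Sigma_t)\dd t+\dd W_t$, so that $\mathbb Q_a=\dP_{\theta,\rho}$. The formulas of Girsanov and It\^o give
\[
\log\frac{\dd\mathbb Q_a}{\dd\mathbb Q_u}=-\frac{a-u}2\bigl(X_T^2+b\Sigma_T^2-T\bigr)-\frac{a^2-u^2}2S_T.
\]
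Under $\mathbb Q_u$, the vector $(X_T,\Sigma_T)$ is centered Gaussian, and its inverse covariance matrix tends to $2u\,\mathrm{diag}(1,b)$. Let $c\in\dR^3$ with $c_3<a^2/2$, and take $u=\sqrt{a^2-2c_3}$. The terms in $S_T$ cancel, and a Gaussian integration in dimension two shows that
\[
\Lambda(c)=\lim_{T\to\infty}\frac1T\log\dE_{\theta,\rho}\bigl[e^{Tc\cdot\Xi_T}\bigr]=\frac{a-u}2+\frac{c_1^2+c_2^2/b}{2(a+u)}.
\]
With $r=x^2+by^2$, the Legendre transform of $\Lambda$ over this half-space is
\[
\sup_{u>0}\frac12\Bigl((a+u)r+(a^2-u^2)s-(a-u)\Bigr)=I(x,y,s).
\]
The half-space is a neighborhood of the origin, so Chernoff's inequality gives exponential tightness and the upper bound. Every $(x,y,s)$ with $s>0$ is the gradient of $\Lambda$ at the point defined by $u=(1+r)/(2s)$, $c_1=(a+u)x$ and $c_2=(a+u)by$. The lower bound follows by exponential tilting, as in the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ}.
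\end{proof}

\section{COMPARISON WITH THE DURBIN-WATSON PROCEDURE}
\label{SC-DW}

We keep $n=1$. The test of \cite{BPS} is built from
\[
\wh\theta_T=\frac{X_T^2-T}{2S_T},\qquad\wh V_t=X_t-\wh\theta_T\Sigma_t,\qquad
\wh Z_T=\frac{T^2(\wh V_T^{\,2}-T)^2}{\|\wh V\|^4}.
\]
It accepts $\cH_0$ when $\wh Z_T\leq z_\alpha$, where $z_\alpha>0$ is chosen so that the null rejection probability tends to $\alpha$ for each $\theta<0$. The statistic $\wh Z_T$ is a fixed function of the rescaled path $(X_{Tt}/\sqrt T)_{0\leq t\leq1}$, whose null law depends only on $\theta T$. The convergence is therefore uniform on every $\Theta_\delta$, and the test satisfies \eqref{LEVEL}. However, it does not reach the optimal speed.

\begin{thm}
\label{T-DW}
In the model \eqref{MOD}, for all fixed $\theta,\rho<0$ and $z_\alpha>0$,
\[
\lim_{T\to\infty}\frac1T\log\dP_{\theta,\rho}\bigl(\wh Z_T\leq z_\alpha\bigr)=-\kappa,
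\]
where, with $J$ given by \eqref{DEFJ},
\[
\kappa=\min_{0\leq x\leq1,\ s>0}J\Bigl(x^2+\frac{4bs^2}{(1+x)^2},\,s\Bigr).
\]
Moreover, $0<\kappa<\theta\rho/|\theta+\rho|$.
\end{thm}

\begin{proof}
The function to be minimized is positive and continuous, and it tends to infinity, uniformly in $x$, as $s\to0$ or $s\to\infty$. Hence the minimum is attained and $\kappa>0$. Let $d=b/a^2\leq1/4$. For $s=1/(2a)$ and $x=d/2$, the first argument of $J$ is
\[
r=\frac{d^2}4+\frac{d}{(1+d/2)^2}\leq\frac{d^2}4+d\Bigl(1-d+\frac{3d^2}4\Bigr)\leq d-\frac{9d^2}{16}.
\]
Thus $\kappa\leq a(r+r^2/4)<ad=b/a$.

We have $\wh V_T=\sqrt T\,h(\Xi_T)$, where $h(x,y,s)=x+(1-x^2)y/(2s)$. The test therefore accepts if and only if
\begin{equation}
\label{ACC}
|h(\Xi_T)^2-1|\leq\sqrt{z_\alpha}\,\frac{\|\wh V\|^2}{T^2}.
\end{equation}
Let us check that $\kappa$ is the minimum of $I$ on $\{h^2=1\}$. By the symmetry $(x,y)\mapsto(-x,-y)$, it suffices to consider $h=1$. Points with $|x|\geq1$ satisfy $I\geq a>\kappa$. For the other points, the factorization
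\begin{equation}
\label{FACT}
h(x,y,s)-1=\frac{1-x}{2s}\bigl((1+x)y-2s\bigr)
\end{equation}
forces $y=2s/(1+x)$. Since $J$ increases with its first argument, we may take $x\geq0$. The minimum is thus $\kappa$, and it is attained at some $\xi^*=(x^*,y^*,s^*)$ with $0\leq x^*<1$ and $(1+x^*)y^*=2s^*$.

Denote by $\pi_T$ the probability of \eqref{ACC}, and let $0<\kappa'<\kappa$. The compact set $\{I\leq\kappa'\}$ has a bounded open neighborhood $\cO$ on which $s$ and $|h^2-1|$ are bounded away from zero. If $\Xi_T\in\cO$ and $\|\Sigma\|^2\leq T^{3/2}$, then $\wh\theta_T$ is bounded and $\|\wh V\|^2=O(T^{3/2})$, so \eqref{ACC} fails for large $T$. Lemmas \ref{L-CONC} and \ref{L-LDP} give, for some $c>0$,
\[
\pi_T\leq\exp\bigl(-cT^{3/2}\bigr)+\exp\bigl(-(\kappa'+o(1))T\bigr).
\]
It follows that $\limsup T^{-1}\log\pi_T\leq-\kappa$.

The reverse inequality needs a further argument, because the window \eqref{ACC} shrinks with $T$. Choose a smooth probability density $\chi$ with compact support in $(0,\infty)$, spread out enough for $\sigma=(\int\chi^2)^{1/2}$ to satisfy $2\sigma\sqrt{2s^*}+2\sigma^2\leq1/8$. For large $T$ and $|r|\leq1$, set
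\[
\chi_T(t)=\chi(T-t)\qquad\text{and}\qquad X^r=X+r\sqrt T\,\chi_T.
\]
The path $X^r$ solves \eqref{CAR} with $W$ replaced by $W+r\sqrt T\,\cI v_T$, where $v_T=\chi_T'+a\chi_T+b\,\cI\chi_T$. The norm $\nu=\|v_T\|$ does not depend on $T$. For $|r|\leq\eta\leq1$, the Cameron-Martin formula and H\"older's inequality give
\begin{equation}
\label{SHIFT}
\dP_{\theta,\rho}(X^r\text{ is accepted})\leq e^{\eta\nu^2T/2}\,\pi_T^{1/(1+\eta)}.
\end{equation}

This shift changes $\Xi_T=(x,y,s)$ into $(x,y+r,s_r)$, where
\[
s_r=s+\frac{2r}{\sqrt T}\langle X,\chi_T\rangle+r^2\sigma^2.
\]
If $s\leq2s^*$, then $|\partial_rs_r|\leq1/8$ by the Cauchy-Schwarz inequality. Fix $0<\eta<\min(1,s^*)$, and let $\cO^*$ be an open ball centered at $\xi^*$, so small that its points satisfy
\[
-\frac14<x<1,\qquad|s-s^*|<\frac{s^*}4,\qquad|(1+x)y-2s|<\frac\eta4.
\]
Suppose that $\Xi_T\in\cO^*$. On $[-\eta,\eta]$, we have $s_r\geq s^*/2$, and the function $r\mapsto(1+x)(y+r)-2s_r$ has derivative in $[1/2,3]$. It therefore vanishes at some $r_0\in[-\eta/2,\eta/2]$. By \eqref{FACT}, the left-hand side of \eqref{ACC}, computed for $X^r$, is at most $C|r-r_0|$, with $C$ independent of $T$ and of the path. Since $|x|<1$, the estimator $\wh\theta_T$ computed for $X^r$ is negative. For that path, we thus have
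\[
\|\wh V\|^2=S_T-\wh\theta_T\Sigma_T^2+\wh\theta_T^{\,2}\|\Sigma\|^2\geq S_T\geq\frac{s^*T}2.
\]
Hence there is a constant $c>0$ such that, for large $T$, the path $X^r$ is accepted whenever $|r-r_0|\leq c/T$. Integrating \eqref{SHIFT} over $[-\eta,\eta]$, we obtain
\[
\frac cT\,\dP_{\theta,\rho}(\Xi_T\in\cO^*)\leq\eta\,e^{\eta\nu^2T/2}\,\pi_T^{1/(1+\eta)}.
\]
Lemma \ref{L-LDP} now gives $\liminf T^{-1}\log\pi_T\geq-(1+\eta)(\kappa+\eta\nu^2/2)$, and we let $\eta$ tend to zero.
\end{proof}

Corollary \ref{C-MAIN} and Theorem \ref{T-DW} can be read in terms of observation time. Fix the asymptotic level and the alternative, and require a type II error $\beta\to0$. The Durbin-Watson test needs a time equivalent to $\kappa^{-1}\log(1/\beta)$, whereas $\psi_T$ needs a time of order $(\log(1/\beta))^{3/4}$. The Hodges-Lehmann efficiency of the former relative to the latter is therefore zero at every fixed alternative.

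\begin{thebibliography}{99}

\bibitem{BPS} {\sc Bercu, B., Pro\"ia, F., and Savy, N.} On Ornstein-Uhlenbeck driven by Ornstein-Uhlenbeck processes. arXiv:1212.2800 (2012).

\bibitem{BR} {\sc Bercu, B., and Richou, A.} Large deviations and concentration inequalities for the Ornstein-Uhlenbeck process without tears. arXiv:1602.02092 (2016).

\bibitem{BDP} {\sc Bitseki Penda, S. V., Djellout, H., and Pro\"ia, F.} Moderate deviations for the Durbin-Watson statistic related to the first-order autoregressive process. arXiv:1201.3579 (2012).

\bibitem{Blough} {\sc Blough, S. R.} The relationship between power and level for generic unit root tests in finite samples. {\em J. Appl. Econometrics 7} (1992), 295--308.

\bibitem{DZ} {\sc Dembo, A., and Zeitouni, O.} {\em Large Deviations Techniques and Applications}, second ed. Springer, 1998.

\bibitem{Faust} {\sc Faust, J.} Near observational equivalence and theoretical size problems with unit root tests. {\em Econometric Theory 12} (1996), 724--731.

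\bibitem{FP} {\sc Florens-Landais, D., and Pham, H.} Large deviations in estimation of an Ornstein-Uhlenbeck model. {\em J. Appl. Probab. 36} (1999), 60--77.

\bibitem{GK} {\sc Gapeev, P. V., and K\"uchler, U.} On large deviations in testing Ornstein-Uhlenbeck-type models. {\em Stat. Inference Stoch. Process. 11} (2008), 143--155.

\bibitem{JLZ} {\sc Jiang, H., Liu, H., and Zhou, Y.} Asymptotic properties for the parameter estimation in Ornstein-Uhlenbeck process with discrete observations. {\em Electron. J. Stat. 14} (2020), 3192--3229.

\bibitem{JYY} {\sc Jiang, H., Yang, G., and Yu, M.} Moderate deviations for the mildly stationary autoregressive model with dependent errors. arXiv:1510.02862.

\bibitem{LM} {\sc Lata{\l}a, R., and Matlak, D.} Royen's proof of the Gaussian correlation inequality. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer, 2017, 265--275.

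\bibitem{LiShao} {\sc Li, W. V., and Shao, Q.-M.} Gaussian processes: inequalities, small ball probabilities and applications. In {\em Handbook of Statistics 19}. North-Holland, 2001, 533--597.

\bibitem{LL} {\sc Lin, N., and Lototsky, S. V.} Second-order continuous-time non-stationary Gaussian autoregression. arXiv:1206.1379 (2012).

\bibitem{LS} {\sc Liptser, R. S., and Shiryaev, A. N.} {\em Statistics of Random Processes I}, second ed. Springer, 2001.

\bibitem{PN} {\sc Perron, P., and Ng, S.} Useful modifications to some unit root tests with dependent errors and their local asymptotic properties. {\em Rev. Econom. Stud. 63} (1996), 435--463.

\bibitem{Royen} {\sc Royen, T.} A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\em Far East J. Theor. Stat. 48} (2014), 139--145.

\bibitem{SB} {\sc Sargan, J. D., and Bhargava, A.} Testing residuals from least squares regression for being generated by the Gaussian random walk. {\em Econometrica 51} (1983), 153--174.

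\bibitem{WK} {\sc Wardak, A., and Karmakar, S.} A characterization of the $M$-tests under nearly integrated nearly white noise. arXiv:2609.30504 (2026).

\end{thebibliography}

\end{document}
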